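# Limits of the center-Lipschitz radius of Gauss-Newton's method for underdetermined systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let the derivative of a square system satisfy center and radius Lipschitz conditions with constants $L_0\le L$ at a solution where its inverse has norm at most $\beta$. Gauss-Newton's method is then known to converge within the radius $2/(\beta(2L_0+L))$. We construct examples showing that this radius fails when there are more unknowns than equations. If the conditions hold at one solution, it fails whenever $L<4L_0$. If they hold at every solution and there are at least two equations, it still fails for all $L/L_0$ slightly larger than $1$, although it is valid for $L=L_0$. In the second setting we prove that six sevenths of the gain due to $L_0$ survive. We also find the optimal radius exactly for $L\ge 2L_0$, and within a factor $29/30$ for all constants $L_0\le L$.

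2020 *Mathematics Subject Classification.* 65H10, 49M15.
*Key words and phrases.* Gauss-Newton's method, underdetermined system, center-Lipschitz condition, optimal radius.

## 1. INTRODUCTION

We are concerned with the least squares problem

$$\min \tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^j\to\mathbb R^i$ is continuously differentiable, $j\ge i$, and all norms are Euclidean or spectral. At a minimizer where $F'$ has rank $i$ the residual vanishes, so we look for points of $Z=F^{-1}(0)$. Gauss-Newton's method (GN) is

$$x_{n+1}=x_n-F'(x_n)^\dagger F(x_n), \tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse.

Let $p\in Z$ and $\|F'(p)^\dagger\|\le\beta$. For $j=i$ and an $L$-Lipschitz derivative, the optimal radius of convergence is $2/(3\beta L)$ [9]. Wang [11] extended this to conditions with $L$ average, and [4, 6] treat overdetermined problems. Argyros [1] used a center-Lipschitz constant $L_0\le L$ to obtain the larger radius

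$$\rho_A=\frac{2}{\beta(2L_0+L)}. \tag{1.3}$$

Argyros, Cho and George [2] prove the corresponding result for GN with Lipschitz functions, and (1.3) is its case of constant functions and zero residual. They pose the problem for $j\ge i$, but their formula for the step and their proof require full column rank. We ask how far the result extends to $j>i$. Nothing below contradicts it in the case of full column rank.

For $j>i$, the papers [3, 5, 7, 8, 10, 12, 13] give criteria of Kantorovich or Smale type, or quadratic convergence near a solution. To our knowledge, they do not decide whether (1.3) remains valid. Our answers are as follows.

- $(r_1)$ **Conditions at one solution.** For constants $L_0\le L$ and $j>i$, the optimal radius lies between $1/(6\beta L_0)$ and $1/(3\beta L_0)$, whatever $L$ is. Hence (1.3) fails if $L<4L_0$.
- $(r_2)$ **Conditions at every solution: a counterexample.** If $j>i\ge2$ and $L/L_0>1$ is close enough to $1$, a $C^\infty$ map can have a GN cycle at distance less than $\rho_A$ from $Z$. The loss is of first order in $L-L_0$.
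- $(r_3)$ **Conditions at every solution: what remains true.** For nondecreasing functions $L_0\le L$, the radius of [2] is valid after $L_0$ is replaced by $\frac67L_0+\frac17L$. For constants, the optimal radius lies in $[\frac{29}{30}\rho_s,\rho_s]$ and equals $\rho_s$ when $L=L_0$ or $L\ge2L_0$, where

$$\rho_s=\frac{2(L+L_0)}{\beta L_0(5L+L_0)}. \tag{1.4}$$

Thus what fails in $(r_2)$ is the center-Lipschitz refinement itself, since the unrefined radius survives. The loss that we prove there is numerically very small, and $(r_3)$ shows that it cannot be large.

Section 2 collects four lemmas. Section 3 gives the convergence results, followed by the examples.

## 2. AUXILIARY RESULTS

We write $U(w,r)$ and $\bar U(w,r)$ for open and closed balls. In the first three lemmas, $Y$ is a subspace of $\mathbb R^j$, $P$ is the orthogonal projection onto $Y$, and $Q=I-P$.

**Lemma 2.1.** *Let $E:\mathbb R^j\to Y$ be linear with $\|E\|\le\omega<1$, and let $B=P+E$. Then $B$ maps $Y$ bijectively onto $Y$ and $\|B^\dagger\|\le1/(1-\omega)$. Moreover, $\|Pu\|\le\omega\|u\|$ for $u\in\ker B$, and $\|Qd\|\le\omega\|d\|$ for $d\perp\ker B$.*

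*Proof.* The first two claims follow from the Banach lemma on $Y$, because $B^\dagger$ gives the solution of least norm. If $Bu=0$, then $Pu=-Eu$. If $0\ne d\perp\ker B$, then $d=y+E^Ty$ for some $y\in Y$. The angle between $d$ and $y$ therefore has sine at most $\omega$, which gives the last claim. □

The next lemma controls a step that may move away from a given solution. It shows that any such growth comes with a displacement tangent to the solution set.

**Lemma 2.2.** *Let $e,v\in Y$ with $\|e\|=1$. Let $\nu$ be a positive measure on $[0,\infty)$ such that*

$$\lambda:=\int d\nu<1,\qquad \omega:=\int\kappa\,d\nu(\kappa)>0,\qquad\int\kappa^2d\nu(\kappa)\le\tfrac34\omega. \tag{2.1}$$

*Then $\omega<3/4$. Suppose that $E:\mathbb R^j\to Y$ is linear, $\|E\|\le\omega$, and*

$$\|v+E(e-u)\|\le\int\|e-\kappa u\|\,d\nu(\kappa)\quad\text{for all }u\in\mathbb R^j. \tag{2.2}$$

*Then the solution $\xi$ of $(P+E)\xi=v$ nearest to $e$ satisfies*

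$$\|\xi\|^2\le\frac{1+\lambda}2+\frac{8\|Q\xi\|^2}{9(1+\omega)}. \tag{2.3}$$

*Proof.* The Cauchy-Schwarz inequality gives $\omega^2\le\frac34\lambda\omega$, so $\omega<3/4$. Put

$$B=P+E,\quad a=\tfrac34\omega,\quad b=1-\omega,\quad w=\xi+e,\quad z=Q\xi,\quad \Delta=\|\xi\|^2-1.$$

Let $u\in w+\ker B$. Then $B(u-e)=v$, that is, $Pu-e=v+E(e-u)$. By (2.2) and Cauchy-Schwarz,

$$\|Pu-e\|^2\le\int\|e-\kappa u\|^2d\nu\le\lambda-2\omega\langle e,u\rangle+a\|u\|^2.$$

Equivalently,

$$(1-a)\|Pu\|^2-2b\langle e,u\rangle+1-\lambda\le a\|Qu\|^2.$$

The vector $e-\xi=2e-w$ is orthogonal to $\ker B$, so $\langle2e-w,u\rangle=\langle 2e-w,w\rangle=-\Delta$. Using this to eliminate $\langle e,u\rangle$, we get

$$b\Delta+1-\lambda\le b\langle Pw,Pu\rangle-(1-a)\|Pu\|^2+b\langle z,Qu\rangle+a\|Qu\|^2. \tag{2.4}$$

We apply (2.4) twice. The choice $u=w$ gives

$$b\Delta+1-\lambda\le-\tfrac\omega4\|Pw\|^2+\left(1-\tfrac\omega4\right)\|z\|^2. \tag{2.5}$$

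Since $B$ is bijective on $Y$, there is also a $u\in w+\ker B$ with $Qu=-bz/(2a)$. Bounding the first two terms on the right of (2.4) by their maximum over $Pu$ gives

$$b\Delta\le\frac{b^2}{4(1-a)}\|Pw\|^2-\frac{b^2}{4a}\|z\|^2. \tag{2.6}$$

Multiply (2.6) by $\omega(1-a)/b^2$ and add (2.5). The result is

$$\Lambda\Delta+1-\lambda\le\tfrac23\|z\|^2,\qquad\Lambda=\frac{(2-\omega)^2}{4(1-\omega)}.$$

Now $\Lambda\ge\frac34(1+\omega)$, since this is equivalent to $(2\omega-1)^2\ge0$. Also $\Lambda\le 25/16<2$. These two bounds give (2.3). □

**Lemma 2.3.** *Let $0<\omega\le3/4$, and let $g:\bar U(0,1)\to Y$ be continuous with $\|g(x)\|\le\omega\|x\|^2/2$. If $\|P\xi\|\le1$ and $\|\xi\|^2\le1+\omega^2$, then there is $\zeta\in\bar U(0,1)$ with $P\zeta+g(\zeta)=0$ and*

$$\|\xi-\zeta\|^2\le\|\xi\|^2-\frac{8\|Q\xi\|^2}{9(1+\omega)}.$$

*Proof.* Let $s=\|Q\xi\|/(1+\omega)$ and $c=(1-\omega^2s^2/4)^{1/2}$. Then $s\le1$ and $\omega s\le\frac37\cdot\frac54$, so $c\ge17/18$. Put $z=c\,Q\xi/(1+\omega)$.

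If $y\in Y$ and $\|y\|\le\omega s^2/2$, then $\|y+z\|\le s$. Hence $y\mapsto-g(y+z)$ maps this ball of $Y$ into itself, and Brouwer's theorem gives a fixed point $y$. The point $\zeta=y+z$ satisfies $P\zeta+g(\zeta)=0$ and

$$\|\xi-\zeta\|^2\le\|\xi\|^2+\omega s^2-2c(1+\omega)s^2+s^2=\|\xi\|^2-(2c-1)\frac{\|Q\xi\|^2}{1+\omega}.\qquad\square$$

The last lemma is used for the counterexample. For $y\in\mathbb R^2$ we write $r=\|y\|$, and $\partial_r$ is the radial derivative.

**Lemma 2.4.** *Let $c\ge1/2$ and $\mu\ge1$. Suppose that $f\in C^2(\mathbb R^2)$ vanishes near $0$ and*

$$|f|\le\min\{5,2r\},\qquad\|\nabla f\|\le\min\{2,cr\},\qquad\|\partial_r\nabla f\|\le\mu.$$

*For a fixed $\psi$, put $\mathbf a(z)=(\cos(\psi+z/4),\sin(\psi+z/4))$ and $N(y,z)=f(y)\mathbf a(z)$. Then $\|N'(y,z)\|\le c\|y\|$, and $N'$ is $\mu$-Lipschitz on every half-plane bounded by the $z$-axis.*

*Proof.* Let $\mathbf a^\perp=4\mathbf a'$. In the frame $(\mathbf a,\mathbf a^\perp)$, the rows of $N'$ are $(\nabla f,0)$ and $(0,0,f/4)$. They are orthogonal, which gives the first claim.

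Differentiate $N'$ in the direction $s_1\partial_r+s_2\partial_z$, where $s_1^2+s_2^2=1$, and divide by $\mu$. In the same frame, the resulting matrix $W$ has rows

$$w_1=\mu^{-1}\big(s_1\partial_r\nabla f,\,-s_2f/16\big),\qquad w_2=(4\mu)^{-1}\big(s_2\nabla f,\ s_1\partial_rf\big).$$

They satisfy

$$1-\|w_1\|^2\ge\tfrac{231}{256}s_2^2,\qquad1-\|w_2\|^2\ge\tfrac34,\qquad|\langle w_1,w_2\rangle|\le\tfrac{21}{32}|s_2|.$$

Since $\frac{231}{256}\cdot\frac34>(\frac{21}{32})^2$, the matrix $I-WW^T$ is positive semidefinite. Thus $\|W\|\le1$. □

## 3. LOCAL CONVERGENCE

Let $L_0\le L$ be positive nondecreasing functions on $[0,\rho]$, and let $d(x)=\operatorname{dist}(x,Z)$. We call $p\in Z$ *$\beta$-regular* if $F'(p)$ has rank $i$ and $\|F'(p)^\dagger\|\le\beta$. The next two conditions are those of [2, 11].

**Definition 3.1.** The *center condition* holds at $p$ on $U(p,\rho)$ if, for all $x\in U(p,\rho)$,

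$$\|F'(x)-F'(p)\|\le\int_0^{\|x-p\|}L_0(u)\,du.$$

**Definition 3.2.** The *radius condition* holds at $p$ on $U(p,\rho)$ if, for all $x\in U(p,\rho)$ and $s\in[0,1]$,

$$\|F'(x)-F'(p+s(x-p))\|\le\int_{s\|x-p\|}^{\|x-p\|}L(u)\,du.$$

Put $\omega_0(t)=\beta\int_0^tL_0(u)\,du$ and $\omega_1(t)=\beta\int_0^tL(u)\,du$. For zero residual, condition (3.10) of [2] reads $\lambda_A(\rho)\le1$, where

$$\lambda_A(t)=\omega_0(t)+\frac\beta t\int_0^tL(u)u\,du.$$

We use instead the functions

$$\bar\lambda(t)=\lambda_A(t)+\tfrac17\big(\omega_1(t)-\omega_0(t)\big), \tag{3.1}$$

$$\lambda_\sigma(t)=(1+\sigma)\omega_0(t)+\int_0^\sigma\omega_0(st)\,ds+\int_\sigma^1\big(\omega_1(t)-\omega_1(st)\big)ds. \tag{3.2}$$

Note that $\lambda_0=\lambda_A$. Since $L_0$ and $L$ are nondecreasing, so are $\bar\lambda(t)/t$ and $\lambda_\sigma(t)/t$.

**Theorem 3.1.** *Suppose that $Z\neq\emptyset$, that every $p\in Z$ is $\beta$-regular, and that both conditions hold at every $p\in Z$ on $U(p,\rho)$. Let $\lambda$ be $\bar\lambda$, or $\lambda_\sigma$ with $1/3\le\sigma\le1$. If $i=1$ or $i=j$, any $\sigma\in[0,1]$ is allowed. Assume that $\lambda(\rho)\le1$.*

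*Then, for every $x_0$ with $d(x_0)<\rho$, all $F'(x_n)$ have rank $i$, and GN converges Q-quadratically to a point of $Z$. Moreover,*

$$d(x_{n+1})\le\min\Big\{q\,d(x_n),\ \frac{\sqrt2}{\rho}\,d(x_n)^2\Big\},\qquad q^2=1-\frac14\Big(1-\frac{d(x_0)}\rho\Big)^2. \tag{3.3}$$

*Proof.* Consider one step from a point $x$ with $0<t=d(x)<\rho$. Write $\lambda,\omega_0,\omega_1$ for the values of these functions at $t$, so that $\lambda\le t/\rho<1$.

*Normalization.* Let $p\in Z$ be nearest to $x$, and put $A=F'(p)$, $Y=(\ker A)^\perp$ and $e=(x-p)/t$. Near $p$, the set $Z$ is a manifold with tangent space $\ker A$ at $p$, so $e\in Y$. Define

$$G(\xi)=t^{-1}A^\dagger F(p+t\xi)=P\xi+g(\xi).$$

By the center condition and the convexity of $\omega_0(\cdot)$, we have $\|g(\xi)\|\le\omega_0\|\xi\|^2/2$ for $\|\xi\|\le1$. Put

$$E_s=g'(se),\qquad E=E_1,\qquad B=P+E,\qquad v=Be-G(e)=\int_0^1(E-E_s)e\,ds.$$

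Then $\|E\|\le\omega_0<1$, so $F'(x)$ has rank $i$ by Lemma 2.1. The next iterate is $p+t\xi$, where $\xi$ is the solution of $B\xi=v$ nearest to $e$.

*A first bound.* If $\lambda=\lambda_\sigma$, we use

$$v=\sigma Ee-\int_0^\sigma E_se\,ds+\int_\sigma^1(E-E_s)e\,ds. \tag{3.4}$$

It gives $\|v\|\le\lambda-\omega_0$. The same bound holds for $\bar\lambda$, since $\bar\lambda\ge\lambda_0$. Hence $\|B^\dagger v\|\le(\lambda-\omega_0)/(1-\omega_0)\le\lambda$.

Let $\Pi$ be the orthogonal projection onto $\ker B$. Then $\xi=B^\dagger v+\Pi e$ is an orthogonal sum. Lemma 2.1 gives $\|\Pi e\|^2=\langle e,P\Pi e\rangle\le\omega_0\|\Pi e\|$. Therefore

$$\|\xi\|^2\le\lambda^2+\omega_0^2\le2\lambda^2,\qquad\|\xi-e\|\le2. \tag{3.5}$$

This proves the quadratic bound in (3.3). It remains to show that

$$d(p+t\xi)^2\le\big(1-\tfrac14(1-\lambda)^2\big)t^2. \tag{3.6}$$

*The cases $i=j$ and $i=1$.* If $i=j$, then $\Pi=0$ and $\|\xi\|\le\lambda$, which suffices. If $i=1$, then $B=eb^T$ with $\|b\|\le2$ and $\langle b,e\rangle\ge1-\omega_0$. Hence

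$$\|\xi\|^2=1-\frac{\langle b,e\rangle^2-\|v\|^2}{\|b\|^2}\le1-\tfrac14(1-\lambda)^2.$$

*The general case.* We find a measure $\nu$ of mass $\lambda$ that satisfies (2.1) and (2.2) with $\omega\ge\omega_0$.

For $\lambda_\sigma$, put mass $(1+\sigma)\omega_0$ at $\kappa=1/(1+\sigma)\le3/4$, and put the remaining mass at $0$. Then $\omega=\omega_0$, (2.1) holds, and (2.2) follows from (3.4).

For $\bar\lambda$, the radius condition shows that $s\mapsto E_s$ is Lipschitz, with $\|\dot E_s\|\le\varrho(s):=\beta tL(st)$ almost everywhere. Since $E=\int_0^1\dot E_s\,ds$ and $v=\int_0^1s\dot E_se\,ds$,

$$v+E(e-u)=\int_0^1\dot E_s\Big[\big(s+\tfrac17\big)e-\tfrac5{14}u\Big]ds+\tfrac67E\big(e-\tfrac34u\big).$$

So (2.2) holds if $\nu$ has mass $(s+\frac17)\varrho(s)\,ds$ at $\kappa=\frac5{14}(s+\frac17)^{-1}$ and mass $\frac67\omega_0$ at $\kappa=\frac34$. Its total mass is $\bar\lambda$, and $\omega=\frac5{14}\omega_1+\frac9{14}\omega_0\ge\omega_0$. Since $\varrho$ is nondecreasing, Chebyshev's integral inequality gives

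$$\int_0^1\frac{\varrho(s)}{s+1/7}\,ds\le\omega_1\log8.$$

As $\frac5{14}\log8<\frac34$, we obtain

$$\int\kappa^2d\nu\le\Big(\frac5{14}\Big)^2\omega_1\log8+\frac34\cdot\frac9{14}\,\omega_0\le\frac34\omega.$$

In both cases Lemma 2.2 gives (2.3), and in particular $\|P\xi\|\le1$. By (3.5), $\|\xi\|^2\le1+\omega^2$. Lemma 2.3 now provides a zero $\zeta$ of $G$ with $\|\xi-\zeta\|^2\le(1+\lambda)/2$. This implies (3.6).

*Convergence.* Induction gives (3.3). By (3.5), $\|x_{n+1}-x_n\|\le2d(x_n)$. Hence $x_n$ converges to some $x_*\in Z$, and

$$\|x_{n+1}-x_*\|\le\frac{2d(x_{n+1})}{1-q}\le\frac{2\sqrt2}{(1-q)\rho}\|x_n-x_*\|^2.\qquad\square$$

From now on $L_0$ and $L$ are constants. With information at only one solution, we have the following.

**Proposition 3.1.** *Let $p$ be a $\beta$-regular zero at which the center condition holds on $U(p,1/(3\beta L_0))$. Every GN sequence contained in $\bar U(p,R)$, with $R<1/(3\beta L_0)$, converges to a point of $Z$. Every GN sequence starting in $U(p,1/(6\beta L_0))$ is of this kind.*

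*Proof.* Normalize as above, with $1/(\beta L_0)$ in place of $t$. The map becomes $G(x)=Px+g(x)$, where $\|g'(x)\|\le\|x\|$ and $\|g(x)\|\le\|x\|^2/2$. Let $d_n=x_n-x_{n+1}$. If $\|x_n\|,\|x_{n+1}\|\le R<1/3$, then

$$\|G(x_{n+1})\|=\Big\|\int_0^1\big(g'(x_n)-g'(x_n-sd_n)\big)d_n\,ds\Big\|\le2R\|d_n\|.$$

Thus $\|d_{n+1}\|\le\frac{2R}{1-R}\|d_n\|$, and the first claim follows.

Now let $\|x_0\|<1/6$, and suppose that $\|x_k\|\le1/4$ for $k\le n$. Then

$$\|d_0\|\le\tfrac65\|Px_0\|+\tfrac1{60}\le\tfrac{13}{60},\qquad\|d_k\|\le(2/3)^k\|d_0\|\quad(k\le n).$$

By Lemma 2.1, $\|Qd_k\|\le\|x_k\|\|d_k\|$. Hence

$$\|Qx_{n+1}\|\le\|Qx_0\|+\tfrac23\|d_0\|\le\tfrac{\sqrt{41}}{30}+\tfrac1{90}<0.225.$$

Also $Px_{n+1}=g'(x_n)d_n-g(x_n)$ has norm at most $\frac{13}{240}+\frac1{32}<0.086$. So $\|x_{n+1}\|<1/4$, which completes the induction. □

**How far the radii can be improved**

Our examples satisfy their conditions on the whole space, and therefore on any restricted domain. It suffices to construct them for $\beta=1$, at one scale, and in the smallest dimensions. Indeed, passing from $F$ to $sF(x/s)/\beta$ multiplies distances by $s$ and divides the constants by $s\beta$. For $\beta=1$, passing to $(x,x',x'')\mapsto(F(x),x')$ raises the dimensions and preserves the conditions and the cycles.

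**Theorem 3.2.** *Let $j>i$ and $R>1/(3\beta L_0)$. There is a $C^1$ map with a $\beta$-regular zero $p$ such that both conditions hold at $p$ with $L=L_0$, and GN has a cycle of length two in $U(p,R)$. Consequently, for conditions at one solution, the radius (1.3) fails whenever $L_0\le L<4L_0$.*

*Proof.* Take $j=2$, $i=1$ and $p=0$. Write $x=r(\sin\theta,\cos\theta)$ and

$$F(x)=\langle a,x\rangle+r^2\phi(\theta),$$

where $\phi$ is smooth and $2\pi$-periodic. The gradient of $r^2\phi$ is positively homogeneous of degree one. So both conditions hold at $0$ with the constant $K=\max(4\phi^2+\phi'^2)^{1/2}$.

For small $\varepsilon>0$, let $a=(1,2\varepsilon)$, $w=(1,-3\varepsilon)$ and $x_\pm=(0,1)\pm\varepsilon^2w$. We prescribe

$$\nabla F(x_\pm)=b_\pm w,\qquad F(x_\pm)=\pm2\varepsilon^2b_\pm\|w\|^2,$$

so that GN exchanges $x_+$ and $x_-$. The only restriction on these data at each point is Euler's identity $\langle a,x\rangle=2F(x)-\langle x,\nabla F(x)\rangle$. It holds for

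$$b_\pm=\frac{2\varepsilon\pm\varepsilon^2(1-6\varepsilon^2)}{3(\varepsilon\pm\varepsilon^2\|w\|^2)}=\frac23+O(\varepsilon).$$

The data then determine $\phi$ and $\phi'$ at the angles $\theta_\pm=\pm\varepsilon^2+O(\varepsilon^3)$ of $x_\pm$:

$$\phi(\theta_\pm)=-2\varepsilon\pm\tfrac13\varepsilon^2+O(\varepsilon^3),\qquad\phi'(\theta_\pm)=-\tfrac13+O(\varepsilon).$$

The difference quotient of $\phi$ between $\theta_-$ and $\theta_+$ is $\frac13+O(\varepsilon)$. Hence the data have a smooth periodic interpolant with $|\phi'|\le\frac13+O(\varepsilon)$ and $|\phi|=O(\varepsilon)$. To obtain it, join the two values linearly on both arcs, and smooth the corners in tiny intervals so as to match the prescribed values and slopes.

Thus $K\|x_\pm\|\le\frac13+O(\varepsilon)$ and $\|F'(0)^\dagger\|\le1$. Scaling finishes the proof. □

Our main example shows that imposing the conditions at every solution does not restore (1.3).

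**Theorem 3.3.** *There are absolute constants $\ell_0>0$ and $k_0>1$ with the following property. Let $j>i\ge2$ and $1<L/L_0<k_0$. There is a $C^\infty$ map $F$ whose zero set $Z$ is a linear subspace, such that every $p\in Z$ is $\beta$-regular and both conditions hold at every $p\in Z$, but GN has a cycle $x\ne x'$ with*

$$d(x)=d(x')<\frac{1}{\beta\big(L_0+\frac12L+\ell_0(L-L_0)\big)}<\rho_A. \tag{3.7}$$

*Proof.* Take $j=3$, $i=2$ and $\beta=1$, with points written as $(y,z)\in\mathbb R^2\times\mathbb R$. We shall tilt the weakest singular direction of $F'(x)$ by a small angle $\alpha$. A twist along $Z$ turns this tilt into a gain of order $\alpha^2$ in the distance to $Z$. The tilt also has a cost of order $\alpha^2$, which we make small by the familiar logarithmic cutoff of planar potential theory.

*Step 1: a plane curve.* Let $\Gamma=145^{-2}$ and

$$\varphi(r)=\frac1{(r+b)\log(1+1/b)}.$$

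Then $\int_0^1\varphi\,dr=1$ and $J:=\int_0^1r\varphi^2dr\le1/\log(1+1/b)$. Fix $b>0$ so that $J\le\Gamma/4$, and put $M=\varphi(0)$. Let $\alpha>0$ be small and $\varepsilon=M^2\alpha^2/2\le1/10$. All asymptotic estimates refer to $\alpha\to0$ with $b$ fixed.

Choose smooth functions $\chi,\chi_1$ with values in $[0,1]$ as follows. The function $\chi$ equals $1$ on $[2\varepsilon,1]$, vanishes outside $[\varepsilon,1+\varepsilon]$, and depends continuously on $\alpha$. The function $\chi_1$ equals $1$ on $[0,2]$, vanishes on $[4,\infty)$, and satisfies $|\chi_1'|\le1$. Define

$$\gamma(r)=(\gamma_1(r),\gamma_2(r))=\chi_1(r)\int_0^r\chi(u)\big(\cos\alpha\varphi(u),\ \sin\alpha\varphi(u)\big)du.$$

Then $\|\gamma\|\le1$ and $\|\gamma'\|\le1$. Write $\gamma(1)=c_0(\cos\psi,\sin\psi)$ with $c_0>0$. Since $\cos\alpha M\ge1-\varepsilon$, we have $1-3\varepsilon\le c_0\le1-\varepsilon$. We claim that

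$$\|\gamma(r)\|\le cr\quad\text{for all }r\ge0,\qquad c:=c_0+\varepsilon(1-c_0)<1. \tag{3.8}$$

For $r\le2\varepsilon$, we have $\|\gamma\|\le r/2$. On $[2\varepsilon,1]$, both $\gamma$ and $\gamma'$ have argument in $[0,\alpha M]$, so

$$\|\gamma\|'\ge1-\varepsilon\ge\|\gamma\|/r.$$

Thus $\|\gamma\|/r$ is nondecreasing there, and is at most $c_0$. For $r\ge1$, we have $\|\gamma\|\le c_0+\min\{r-1,\varepsilon\}\le cr$. This proves (3.8).

Put $H(r)=\int_0^r\gamma_1(u)\,du$. From $H/r=\int_0^1\gamma_1(sr)\,ds$ we obtain

$$0\le H\le4,\qquad H/r\le\min\{1,cr/2\},\qquad|(H/r)'|\le\tfrac12. \tag{3.9}$$

We also have

$$m:=\gamma_1(1)-H(1)=\int_0^1r\chi\cos(\alpha\varphi)\,dr=\tfrac12-\tfrac12J\alpha^2+O(\alpha^4), \tag{3.10}$$

together with $\sin\psi=\alpha+O(\alpha^3)$ and $H(1)=\frac12+O(\alpha^2)$.

*Step 2: a map supported in a wedge.* Write $y=r(\cos\theta,\sin\theta)$ with $|\theta|\le\pi$. Let $\Theta=\cos\eta(\theta)$, where $\eta$ is smooth, vanishes near $0$, equals $\pi/2$ for $|\theta|\ge\pi/3$, and satisfies $|\eta'|\le2$. Then $\Theta^2+\Theta'^2/4\le1$.

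Let $\phi$ be smooth and supported in the interior of $\{\Theta=1\}$, with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi'|\le1$. We may take $\sup|\phi|$ as small as we wish. Define

$$f(y)=H(r)\Theta(\theta)+r\gamma_2(r)\phi(\theta).$$

This function is smooth and vanishes for $r\le\varepsilon$. In the polar frame, which is constant along rays,

$$\nabla f=\big(\gamma_1\Theta+(r\gamma_2)'\phi,\ (H/r)\Theta'+\gamma_2\phi'\big).$$

Outside the support of $\phi$, (3.8) and (3.9) give $\|\nabla f\|\le\min\{2,cr\}$ and $\|\partial_r\nabla f\|\le1$. On that support, $\nabla f=(\gamma_1,\gamma_2\phi')+((r\gamma_2)'\phi,0)$, and $r\gamma_2$ is smooth with compact support in $(0,\infty)$. Hence, given $\alpha$ and $\delta>0$, a small enough $\sup|\phi|$ ensures that everywhere

$$|f|\le\min\{5,\tfrac54r\},\qquad\|\nabla f\|\le\min\{2,(1+\delta)cr\},\qquad\|\partial_r\nabla f\|\le1+\delta. \tag{3.11}$$

Let $N_+(y,z)=f(y)\mathbf a(z)$ be the map of Lemma 2.4, with the angle $\psi$ of Step 1.

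*Step 3: one GN step.* For $0<\tau<1$, apply GN to $F_+(y,z)=y-\tau N_+(y,z)$ at $x=(e_1,0)$, where $e_1=(1,0)$. Write $\mathbf a=\mathbf a(0)$. We have $f(e_1)=H(1)$ and $\nabla f(e_1)=c_0\mathbf a$, whichever $\phi$ was chosen. In the orthonormal basis $(\mathbf a,\mathbf a^\perp,e_z)$,

$$F_+'(x)=\begin{pmatrix}1-\tau c_0&0&0\\0&1&-\kappa\end{pmatrix},\qquad\kappa=\frac{\tau H(1)}4.$$

Also $F_+'(x)x-F_+(x)=-\tau m\,\mathbf a$ and $\langle e_1,\mathbf a^\perp\rangle=-\sin\psi$. So the next iterate is

$$x'=(y',z')=-h\,\mathbf a-\frac{\kappa\sin\psi}{1+\kappa^2}\big(\kappa\,\mathbf a^\perp+e_z\big),\qquad h=\frac{\tau m}{1-\tau c_0},$$

and

$$\|y'\|^2=h^2+\Big(\frac{\kappa^2}{1+\kappa^2}\Big)^2\sin^2\psi.$$

For small $\alpha$, this expression increases continuously from $0$ to a value above $1$ as $\tau$ runs through $(0,1)$. Fix $\tau$ so that $\|y'\|=1$.

Then $h=1+O(\alpha^2)$ and $1/\tau=c_0+m/h$. Hence $\tau\to2/3$ and $\kappa\to1/12$, and therefore $h^2=1-\Gamma\alpha^2+o(\alpha^2)$. By (3.10) and $c-c_0=O(\alpha^4)$,

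$$\frac1\tau=c+\frac12+\Big(\frac\Gamma4-\frac J2\Big)\alpha^2+o(\alpha^2)\ge c+\frac12+\frac\Gamma8\alpha^2+o(\alpha^2).$$

Put $\ell_0=\Gamma/(24M^2)$. Since $1-c\le3\varepsilon$, we have $\ell_0(1-c)\le\Gamma\alpha^2/16$. Thus, for every sufficiently small $\alpha$,

$$\tau\big(c+\tfrac12+\ell_0(1-c)\big)<1.$$

The numbers $\tau$ and $c$ do not depend on $\delta$. We can therefore choose $\delta>0$ so small that $L=(1+\delta)\tau$ and $L_0=cL$ satisfy

$$L_0+\tfrac12L+\ell_0(L-L_0)<1. \tag{3.12}$$

*Step 4: closing the cycle.* Let $S$ be the reflection of $\mathbb R^2$ that exchanges $e_1$ and $y'$. The isometry $T(y,z)=(Sy,z'-z)$ is an involution and exchanges $x$ and $x'$. Define

$$F(y,z)=y-\tau\big(N_+(y,z)+SN_+(T(y,z))\big).$$

The two nonlinear terms vanish near the $z$-axis. They are supported in the wedges of half-angle $\pi/3$ about $e_1$ and $y'$. Since $y'=-e_1+O(\alpha)$, these wedges meet only on the axis.

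By (3.11), $\|F(y,z)-y\|\le\frac54\tau\|y\|$, and $\frac54\tau<1$ for small $\alpha$. So $Z$ is exactly the axis, and $\|F'(p)^\dagger\|=1$ for all $p\in Z$.

Every segment starting on $Z$ lies in a half-plane bounded by $Z$, and only one nonlinear term is active on such a half-plane. Lemma 2.4 and (3.11) now give both conditions at every $p\in Z$, with constants $L_0$ and $L$.

Near $x$ we have $F=F_+$, so GN maps $x$ to $x'$. Since $F\circ T=SF$, the GN map commutes with $T$, so it maps $x'$ to $x$. Both points have distance $1$ from $Z$, and (3.12) gives (3.7).

Finally, $L/L_0=1/c$ is continuous in $\alpha$, exceeds $1$, and tends to $1$ as $\alpha\to0$. It therefore takes every value in some interval $(1,k_0)$. □

To summarize, fix $i$, $j$, $\beta$ and constants $L_0\le L$. Consider all maps with $Z\ne\emptyset$ whose zeros are all $\beta$-regular and satisfy both conditions on $\mathbb R^j$. Let $\rho^*$ be the largest radius such that, for every such map, GN converges to a zero whenever $d(x_0)<\rho^*$.

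**Theorem 3.4.** *With $\rho_A$ and $\rho_s$ as in (1.3) and (1.4):*

(a) *$\frac{29}{30}\rho_s\le\rho^*\le\rho_s$. Equality $\rho^*=\rho_s$ holds if $L=L_0$, if $L\ge2L_0$, if $i=1$, or if $i=j$.*

(b) *$\rho^*\ge\rho_A$ if $L\ge\frac75L_0$.*

(c) *If $j>i\ge2$ and $1<L/L_0<k_0$, then*

$$\ell_0(L-L_0)<\frac1{\beta\rho^*}-\frac1{\beta\rho_A}\le\frac17(L-L_0).$$

*Proof.* Let $\beta=1$, $k=L/L_0$ and $\sigma_*=(k-1)/(k+1)$. For the upper bound we adapt the odd scalar examples of [9, 11]. Put $t=\rho_s$, so that $L_0t(\frac32+\sigma_*)=1$. Define an odd function $F:\mathbb R\to\mathbb R$ by

$$F'(s)=\begin{cases}1+L_0s,&0\le s\le\sigma_*t,\\ 1-L_0t+L(t-s),&\sigma_*t\le s\le t,\\ 1-L_0t,&s\ge t.\end{cases}$$

The derivative is continuous and positive, and both conditions hold at the only zero $0$. Moreover,

$$F(t)/t=1+L_0t(\sigma_*-\tfrac12)=2F'(t).$$

So GN exchanges $t$ and $-t$, and $\rho^*\le\rho_s$.

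For the lower bounds, direct calculation gives

$$\frac{\bar\lambda(t)}{L_0t}=\frac{9k+12}{14},\qquad\frac{\lambda_{1/3}(t)}{L_0t}=\frac{4k+25}{18},\qquad\frac{\lambda_{\sigma_*}(t)}{L_0t}=\frac{5k+1}{2(k+1)}=\frac1{L_0\rho_s}.$$

Theorem 3.1 applies with $\lambda_{\sigma_*}$ if $k\ge2$, $i=1$ or $i=j$. If $k=1$, it applies with $\bar\lambda=\lambda_{\sigma_*}$. This proves the equalities in (a).

The third expression above is concave in $k$, and the first two are affine. Checking endpoints shows that $\frac{30}{29}$ times the third dominates the first on $[1,\frac54]$ and the second on $[\frac54,2]$. This completes (a).

Part (b) holds because $(4k+25)/18\le1+k/2$ for $k\ge7/5$. Part (c) combines Theorem 3.3 with Theorem 3.1 for $\bar\lambda$. □

**Remark 3.1.** For $j>i\ge2$, the coefficient $1/7$ in (3.1) cannot be replaced by $0$, or by any number at most $\ell_0$. By Theorem 3.4(a), three unknowns and two equations are the smallest dimensions in which this can happen. For large $L/L_0$ the radius (1.3) is instead far too small: it is of order $1/(\beta L)$, whereas $\rho^*\ge2/(5\beta L_0)$.

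The constants $\ell_0$ and $k_0-1$ produced by our proof are extremely small, and we have not optimized them. We have not determined $\rho^*$ exactly for $j>i\ge2$ and $L_0<L<2L_0$. For conditions at one solution and $j>i$, Proposition 3.1 and Theorem 3.2 show that $1/(3\beta L_0)$ is the exact radius of the largest ball guaranteed to contain no cycle other than a fixed point. They locate the convergence radius only within a factor of two.
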